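# The Numerics of GANs without Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that consensus optimization, the training algorithm of Mescheder, Nowozin and Geiger, converges locally to Nash equilibria of smooth zero-sum games. The original proof locates the complex eigenvalues of the update map and then invokes a spectral convergence theorem. Neither step is needed, because expanding one square shows that every update reduces the Euclidean distance to the equilibrium. The same computation gives an explicit step size bound, which is exact for bilinear games, and a region of convergence that does not shrink with the step size. Like the original proof, ours assumes that the Jacobian at the equilibrium is invertible. We show that the statement is false without this assumption.

## 1 Introduction

Generative Adversarial Networks (GANs) [5] are trained by searching for an equilibrium of a two-player game. Plain gradient steps are unreliable for this task: even in a bilinear game they spiral away from the solution.

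To counter this, Mescheder, Nowozin and Geiger [10] proposed *consensus optimization*, in which both players also try to reduce the squared norm of the joint gradient. Their main theorem [10, Corollary 8] says that, for small step sizes, the method converges locally to a local Nash equilibrium of a zero-sum game. The proof combines five auxiliary statements with a cited theorem on the spectrum of fixed-point iterations.

In this work, we prove the theorem directly. We keep two elementary sign observations from [10] and insert them into the classical expansion of the squared distance after one step. The proof uses only Taylor's formula and the necessary conditions for a local extremum.

We make three contributions:

- We prove the convergence theorem in a few lines, with no eigenvalues, complex numbers, change of norm or fixed-point theorem.
- We obtain from the same lines a linear rate, an explicit range of step sizes, and one neighborhood that serves all small step sizes.
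- We show by examples that the step size bound is attained and that the invertibility assumption cannot be dropped.

The supplementary material contains all proofs and opens with that of the main theorem.

## 2 Background

This section fixes the notation and recalls the result of [10]. We write $\|\cdot\|$ for the Euclidean norm and for the induced operator norm.

### 2.1 Smooth Two-Player Games

Let $f(\phi,\theta)$ be twice continuously differentiable on an open set $\Omega\subseteq\mathbb R^n$, and write $x=(\phi,\theta)$. In the zero-sum game defined by $f$, one player maximizes $f$ over $\phi$ and the other minimizes it over $\theta$. A point $\bar x=(\bar\phi,\bar\theta)$ is a *local Nash equilibrium* if $f(\cdot,\bar\theta)$ has a local maximum at $\bar\phi$ and $f(\bar\phi,\cdot)$ has a local minimum at $\bar\theta$. The gradient vector field of the game and its Jacobian are

$$
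v=\begin{pmatrix}\nabla_\phi f\\ -\nabla_\theta f\end{pmatrix},
\qquad
v'=\begin{pmatrix}\nabla_\phi^2 f&\nabla_{\phi,\theta}f\\ -(\nabla_{\phi,\theta}f)^{\mathsf T}&-\nabla_\theta^2 f\end{pmatrix}.
\tag{1}
$$

### 2.2 Consensus Optimization

Fix $\gamma>0$ and put $L=\frac12\|v\|^2$. Consensus optimization with step size $h>0$ is the iteration $x_{k+1}=F(x_k)$, where

$$
F(x)=x+h\,w(x),\qquad w(x)=v(x)-\gamma\nabla L(x)=\bigl(I-\gamma\,v'(x)^{\mathsf T}\bigr)v(x).
\tag{2}
$$

Corollary 8 of [10] asserts that a local Nash equilibrium $\bar x$ has a neighborhood from which the iterates converge to $\bar x$ when $h$ is small. It inherits two hypotheses that its statement does not repeat:

1. The matrix $v'(\bar x)$ is invertible. This is required by Lemma 7 of [10], from which the corollary is deduced.
2. The number $1/\gamma$ is not an eigenvalue of $v'(x)$ for any $x$. This is assumed throughout Section 4.2 of [10].

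We keep the first hypothesis, without which the corollary fails (Section 4). We do not need the second.

## 3 Convergence Theory

We first explain why the spectrum can be avoided and then state the theorem. Throughout, we write

$$
J=v'(\bar x),\qquad A=I-\gamma J^{\mathsf T}.
$$

### 3.1 Derivation

The argument of [10] starts from the fact that the quadratic form of $AJ$ is negative definite. It follows that the eigenvalues of $AJ$ lie in the left half plane, and then that those of $I+hAJ$ lie in the unit disk for small $h$. Convergence is deduced from Ostrowski's theorem [3, Proposition 4.4.1]. The usual proof of that theorem builds, from a Schur or Jordan form, a norm in which the iteration contracts.

Here the Euclidean norm already has this property. Take $\bar x=0$ and consider a linear field $v(x)=Jx$. One step changes $\|x\|^2$ by

$$
\underbrace{2h\,x^{\mathsf T}Jx}_{\text{game}}\;-\;\underbrace{2h\gamma\,\|Jx\|^2}_{\text{regularizer}}\;+\;\underbrace{h^2\|AJx\|^2}_{\text{discretization}}.
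$$

The first term is nonpositive at a Nash equilibrium. The second and third depend only on the vector $Jx$, and the second dominates as soon as $h\|A\|^2<2\gamma$. A nonlinear field adds only a term $h\cdot o(\|x\|^2)$.

### 3.2 Convergence

**Theorem 1.** *Let $\bar x$ be a local Nash equilibrium at which $J$ is invertible. Let $\gamma>0$, and let $h_0>0$ satisfy $h_0\|A\|^2<2\gamma$. Then there are an open ball $U\subseteq\Omega$ centered at $\bar x$ and a constant $c>0$ such that*

$$
\|F(x)-\bar x\|^2\le(1-ch)\,\|x-\bar x\|^2\qquad\text{for all }x\in U,\ 0<h\le h_0.
\tag{3}
$$

*In particular, for every $x_0\in U$ and every $0<h\le h_0$, the iterates stay in $U$ and converge linearly to $\bar x$.*

Theorem 1 contains Corollary 8 of [10] for every $\gamma>0$. Since $\|A\|\le1+\gamma\|J\|$, an upper bound on $\|J\|$ is enough to choose the step size. The ratios of imaginary to real parts of the eigenvalues, which [10] estimates in a separate lemma, do not enter.

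## 4 Examples

**Bilinear games.** The constant in the step size condition cannot be increased.

**Proposition 2.** *Let $f=\phi^{\mathsf T}B\theta$ with $B$ square and invertible. Consensus optimization converges locally to the origin if and only if $h\|A\|^2<2\gamma$. Here $\|A\|^2=1+\gamma^2\|B\|^2$.*

**Singular Jacobians.** For $f\equiv0$, every point is a Nash equilibrium and $F$ is the identity, so no equilibrium attracts its neighbors. Some nondegeneracy assumption is therefore necessary. It is not even enough that the equilibrium be strict and isolated.

**Proposition 3.** *On $\mathbb R^2$, write $a=\sin\phi$ and $b=\sin\theta$, and let*

$$
f=ab\,(a-b)-\tfrac14\,(a^4-b^4).
$$

*The origin is a strict local Nash equilibrium and an isolated zero of $v$. Yet for every $\gamma>0$ and all sufficiently small $h>0$, there are starting points arbitrarily close to the origin whose iterates do not converge to it.*

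In this example $v'$ is bounded, so the second hypothesis of Section 2.2 holds when $\gamma$ is small.

## 5 Discussion

The table shows what becomes of each part of the original proof.

| Step in [10] | In this paper |
|---|---|
| $J$ is negative semi-definite (Lemma 1, Corollary 2) | Kept, as line (4) |
| $x^{\mathsf T}AJx=x^{\mathsf T}Jx-\gamma\lVert Jx\rVert^2$ (Lemma 7) | Kept, inside (5) |
| Fixed points and Jacobian of $F$ (Lemma 6) | Reduced to $w(x)=AJx+o(\lVert x\rVert)$ |
| A negative definite, nonsymmetric matrix has its spectrum in the left half plane | Not needed |
| Moving the spectrum into the unit disk (Lemma 4) | Not needed |
| Ostrowski's theorem (Proposition 3, cited without proof) | Not needed |

The direct argument also gives more. Ostrowski's theorem is applied to one $h$ at a time, so the neighborhood it provides may depend on $h$. The ball in Theorem 1 works for all $h\le h_0$. Moreover, we never differentiate $v'$, so two continuous derivatives of $f$ suffice.

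The constant $c$ need not give the best asymptotic rate. The supplementary material recovers the spectral rate from Theorem 1 and extends the computation to non-isolated equilibria. As in [10], all convergence statements are local and assume exact gradients.

## 6 Related Work

Expanding the squared distance after an explicit step is a classical technique. It goes back at least to Zarantonello [13] for strongly monotone maps, and the comparison of terms in Section 3.1 is a cocoercivity estimate [4, Section 12.1]. We claim no novelty for these tools. Our contribution is to show that they replace the whole spectral part of [10] at no cost in generality.

The closest earlier analysis is that of Liang and Stokes [7], who use singular values in place of eigenvalues. For consensus optimization they treat bilinear games, and Proposition 2 is implicit in their computation. Vater et al. [12] give a metric analysis of a related method, symplectic gradient adjustment [6], at equilibria with a semi-definite and invertible Jacobian.

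Global rates for consensus optimization are known under additional assumptions. Abernethy, Lai and Wibisono [1] require a Polyak–Łojasiewicz inequality for $L$ and a sufficiently large $\gamma$. Azizian et al. [2] assume that $-v$ is monotone. Loizou et al. [8] also track the distance to the solution. They assume that $L$ is quasi-strongly convex and that $(x-\bar x)^{\mathsf T}v(x)\le0$ everywhere. This last inequality, and hence monotonicity, can fail in every neighborhood of an equilibrium covered by Theorem 1. For example, $f=\phi\theta+\phi^2\theta$ gives $x^{\mathsf T}v(x)=\phi^2\theta$.

Convergence of GAN training to non-isolated equilibria is studied by spectral methods in [9]. Our extension to that setting follows instead the error bound approach to variational inequalities, as in Tseng [11].

## 7 Conclusion

Near a nondegenerate local Nash equilibrium, the regularizer in consensus optimization moves the iterate inward by more than a small step can overshoot. This one estimate proves the convergence theorem of [10] and shows how large the step may be.

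## References

[1] J. Abernethy, K. A. Lai and A. Wibisono. Last-iterate convergence rates for min-max optimization. arXiv:1906.02027, 2019.

[2] W. Azizian, I. Mitliagkas, S. Lacoste-Julien and G. Gidel. A tight and unified analysis of gradient-based methods for a whole spectrum of differentiable games. *AISTATS*, 2020. arXiv:1906.05945.

[3] D. P. Bertsekas. *Nonlinear Programming*. Athena Scientific, 1999.

[4] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[5] I. Goodfellow et al. Generative adversarial nets. *NIPS*, 2014.

[6] A. Letcher, D. Balduzzi, S. Racanière, J. Martens, J. Foerster, K. Tuyls and T. Graepel. Differentiable game mechanics. *JMLR* 20, 2019. arXiv:1905.04926.

[7] T. Liang and J. Stokes. Interaction matters: a note on non-asymptotic local convergence of generative adversarial networks. *AISTATS*, 2019. arXiv:1802.06132.

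[8] N. Loizou, H. Berard, G. Gidel, I. Mitliagkas and S. Lacoste-Julien. Stochastic gradient descent-ascent and consensus optimization for smooth games: convergence analysis under expected co-coercivity. *NeurIPS*, 2021. arXiv:2107.00052.

[9] L. Mescheder, A. Geiger and S. Nowozin. Which training methods for GANs do actually converge? *ICML*, 2018.

[10] L. Mescheder, S. Nowozin and A. Geiger. The numerics of GANs. *NIPS*, 2017. arXiv:1705.10461.

[11] P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.* 60, 1995.

[12] N. Vater, K. R. Foglia, V. Colao and A. Borzì. A low-rank symplectic gradient adjustment method for computing Nash equilibria. arXiv:2510.25716, 2025.

[13] E. H. Zarantonello. Solving functional equations by contractive averaging. Technical Report 160, Mathematics Research Center, University of Wisconsin, 1960.

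---

# Supplementary Material

## Proofs

### Convergence theory

**Theorem 1 (restated).** *If $\bar x$ is a local Nash equilibrium, $J$ is invertible and $h_0\|A\|^2<2\gamma$, then (3) holds on a ball $U$ around $\bar x$. For $0<h\le h_0$, iterates starting in $U$ converge linearly to $\bar x$.*

*Proof.* Translate so that $\bar x=0$. At the origin, $f(\cdot,0)$ has a local maximum and $f(0,\cdot)$ has a local minimum. Hence $v(0)=0$ and, since the off-diagonal blocks in (1) cancel,

$$
x^{\mathsf T}Jx=\phi^{\mathsf T}\,\nabla_\phi^2f(0)\,\phi-\theta^{\mathsf T}\,\nabla_\theta^2f(0)\,\theta\le0\qquad\text{for all }x=(\phi,\theta).
\tag{4}
$$

As $x\to0$, we have $v(x)=Jx+o(\|x\|)$ and $v'(x)\to J$, so $w(x)=AJx+o(\|x\|)$. For $0<h\le h_0$, expanding $\|x+h\,w(x)\|^2$ gives

$$
\begin{aligned}
\frac{\|F(x)\|^2-\|x\|^2}{h}
&\le 2\,x^{\mathsf T}w(x)+h_0\|w(x)\|^2\\
&=2\,x^{\mathsf T}Jx-2\gamma\|Jx\|^2+h_0\|AJx\|^2+o(\|x\|^2)\\
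&\le-\bigl(2\gamma-h_0\|A\|^2\bigr)\|Jx\|^2+o(\|x\|^2).
\end{aligned}
\tag{5}
$$

The last line does not depend on $h$. Since $2\gamma-h_0\|A\|^2>0$ and $\|Jx\|\ge\|x\|/\|J^{-1}\|$, it is at most $-c\|x\|^2$ on some open ball $U\subseteq\Omega$ centered at $0$, for some $c>0$. This is (3). Thus $F$ maps $U$ into itself, and $\|x_k\|^2\le(1-ch)^k\|x_0\|^2\to0$. ∎

This completes the proof of the main theorem. Nothing below is needed for it.

### Examples

*Proof of Proposition 2.* Sufficiency follows from Theorem 1.

For necessity, note that $v(x)=Jx$ with $J^{\mathsf T}=-J$, and put $\ell=\|J\|=\|B\|$. Every $y$ is orthogonal to $Jy$. Hence $\|Ay\|^2=\|y\|^2+\gamma^2\|Jy\|^2$ and $\|A\|^2=1+\gamma^2\ell^2$.

Let $E\neq\{0\}$ be the eigenspace of $J^{\mathsf T}J=-J^2$ for the eigenvalue $\ell^2$. It is invariant under $J$. For $x\in E$ we therefore have $F(x)=(1-h\gamma\ell^2)x+hJx\in E$ and

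$$
\|F(x)\|^2=\Bigl(1-h\ell^2\bigl(2\gamma-h\|A\|^2\bigr)\Bigr)\|x\|^2 .
$$

If $h\|A\|^2\ge2\gamma$, the factor is at least $1$, so no orbit starting in $E\setminus\{0\}$ converges to the origin. ∎

*Proof of Proposition 3.* We have $f(\phi,0)=-\frac14\sin^4\phi$ and $f(0,\theta)=\frac14\sin^4\theta$, so the origin is a strict local Nash equilibrium. The vector field is

$$
v=\begin{pmatrix}(2ab-b^2-a^3)\cos\phi\\(2ab-a^2-b^3)\cos\theta\end{pmatrix}
=\begin{pmatrix}\theta\,(2\phi-\theta)\\ \phi\,(2\theta-\phi)\end{pmatrix}+O(\|x\|^3).
$$

Its quadratic part vanishes only at the origin, which is therefore an isolated zero of $v$.

On the diagonal, $v(t,t)=u(t)\,(1,1)$ with $u(t)=\sin^2t\,(1-\sin t)\cos t$. The function $L$ is symmetric in its two arguments and $L(t,t)=u(t)^2$, so $\nabla L(t,t)=u(t)u'(t)\,(1,1)$. Hence $F$ preserves the diagonal and acts on it by

$$
t\mapsto t+h\,p(t),\qquad p(t)=u(t)\bigl(1-\gamma u'(t)\bigr)=t^2+O(t^3).
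$$

Since $p(\pi/2)=0$, the function $p$ has a smallest positive zero $\tau$, and $p>0$ on $(0,\tau)$. If $h\max|p'|\le1$, the map $t\mapsto t+hp(t)$ is nondecreasing, and it fixes $\tau$. Every orbit starting in $(0,\tau)$ therefore stays in $(0,\tau]$ and is nondecreasing. It cannot converge to $0$. ∎

## Additional Theoretical Results

### The spectral rate

The asymptotic rate supplied by Ostrowski's theorem can be recovered once convergence is known.

**Proposition 4.** *In the setting of Theorem 1, $\limsup_k\|x_k-\bar x\|^{1/k}$ is at most the spectral radius of $M=I+hAJ$.*

*Proof.* Take $\bar x=0$, and fix $m\ge1$ and $\varepsilon>0$. The $m$-th iterate of $F$ is $M^mx+o(\|x\|)$. Since $x_k\to0$, we have $\|x_{k+m}\|\le(\|M^m\|+\varepsilon)\|x_k\|$ for all large $k$. As $\varepsilon$ is arbitrary, $\limsup_k\|x_k\|^{1/k}\le\|M^m\|^{1/m}$. By Gelfand's formula, the right side tends to the spectral radius of $M$ as $m\to\infty$. ∎

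### Non-isolated equilibria

If we ask only for convergence to some nearby equilibrium, an error bound can replace the invertibility of $J$.

**Proposition 5.** *Let $S\subseteq\Omega$ be a compact set of local Nash equilibria, let $\bar x\in S$, and let $d(x)$ be the distance from $x$ to $S$. Assume that $\|v(x)\|\ge\rho\,d(x)$ near $\bar x$ for some $\rho>0$, and let $h_0>0$ satisfy $h_0\|A\|^2<2\gamma$. Then $\bar x$ has a neighborhood from which, for every $0<h\le h_0$, the iterates converge linearly to a point of $S$.*

*Proof.* Given $x$, choose a nearest point $s\in S$, and put $y=x-s$ and $K=v'(s)$. By (4) applied at $s$, we have $y^{\mathsf T}Ky\le0$. As $x\to\bar x$, also $s\to\bar x$, and continuity of $v'$ gives

$$
v(x)=Ky+o(\|y\|),\qquad w(x)=(I-\gamma K^{\mathsf T})Ky+o(\|y\|),\qquad K\to J.
$$

The computation (5), centered at $s$, now yields

$$
\frac{\|F(x)-s\|^2-d(x)^2}{h}\le-\bigl(2\gamma-h_0\|A\|^2\bigr)\|v(x)\|^2+o\bigl(d(x)^2\bigr).
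$$

By the error bound, there are constants $r,C>0$ and $0<c<1/h_0$, independent of $h$, such that

$$
d(F(x))\le(1-ch)\,d(x)\quad\text{and}\quad\|w(x)\|\le C\,d(x)\qquad\text{whenever }\|x-\bar x\|<r .
$$

As long as $x_0,\dots,x_k$ lie in this ball, $\|x_{k+1}-x_k\|\le hC(1-ch)^k\|x_0-\bar x\|$. These bounds sum to $(C/c)\|x_0-\bar x\|$. If $(1+C/c)\|x_0-\bar x\|<r$, induction shows that the iterates never leave the ball. They therefore converge linearly, and the limit lies in $S$ because $d(x_k)\to0$. ∎
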